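# Optimal Robust Confidence Sets for Regression with Heteroskedastic Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

We construct a confidence set for a regression function that keeps its coverage, at every sample size $n$, when up to $m$ observations are replaced by arbitrary ones. The observations are independent, and the errors have symmetric unimodal densities given the regressors but are otherwise unrestricted. The regression model need only satisfy a Vapnik–Chervonenkis condition, with dimension $V$. For identically distributed data we find, in closed form, the false regression functions that every set with this guarantee can be forced to contain. Our set excludes all the others, for all distributions at once, up to an error of order $\sqrt{nV}$ in the number of outliers. In the linear model it stays bounded for exactly as many outliers as any regression equivariant set with the same guarantee can. For regressors in general position this is almost half the sample. Without unimodality the limit is one quarter.

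## 1. Introduction

This paper determines what can be learned about a regression function when the errors are heteroskedastic in an unknown way and some observations are arbitrary. It starts from the model of Jun, Pinkse, and Wan (2010), henceforth JPW, in which the error is symmetric and unimodal given the regressors. The JPW estimator is $\sqrt n$–consistent on clean data and stays bounded under the largest possible amount of contamination. Neither property tells the user how far the estimate may be from the truth when outliers are present. That requires a confidence set whose coverage survives the replacement of $m$ observations. We call such a set *$m$–honest*.

Let $y=g_0(x)+u$, let $g$ be a false regression function, and put
$$L_g(s)=\mathbb P\{|u|<s|g(x)-g_0(x)|\}.$$
The usual tool for finite sample inference under unknown heteroskedasticity is the sign test. It detects that a fraction
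$$L_g(1)/2 \tag{1}$$
of the data would have to change to make $g$ true. An honest set must allow for $m$ outliers, and the $m$ actual outliers may all favor $g$. So rejection is assured only if (1) exceeds $2m/n$, which is impossible once $m\ge n/4$.

We show that in the JPW model the fraction that must change is exactly
$$\rho(g)=\max_{0<s\le1}\frac{L_g(s)}{1+s}. \tag{2}$$
Unlike (1), this can be arbitrarily close to one. One might expect that detecting it requires estimating the error density at each $x$, which cannot be done at any uniform rate without smoothness. It does not. For each $s$, a single step function of the ratio of the residual to $g_0(x)-g(x)$ is most powerful against all symmetric unimodal errors. Inverting these tests gives one confidence set that attains (2) for every design and every form of heteroskedasticity. Table 1 compares it with earlier methods.

| Method | Several regressors | Unknown error laws | Finite sample coverage | Covers with outliers | Covers and is bounded up to 1/2 |
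|---|:-:|:-:|:-:|:-:|:-:|
| Huber (1968) | | | ✓ | ✓ | ✓ |
| Regression depth contours, cutoff relaxed by $m$ | ✓ | ✓ | ✓ | ✓ | |
| Yohai and Zamar (2004) | | ✓ | ✓ | ✓ | |
| Coudin and Dufour (2009) | ✓ | ✓ | ✓ | | |
| JPW, Wald set | ✓ | ✓ | | | |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

Table 1. Confidence sets for location and regression. The last column is for regressors in general position. The three sign methods (rows 2–4) do not need unimodality.

Honest inference under contamination begins with Huber (1968), who treats location with a known error law. Horowitz and Manski (1995) cast contamination as an identification problem. Adrover, Salibian-Barrera, and Zamar (2004) give asymptotic intervals for location and simple regression. Luo and Gao (2024) study location when the amount of contamination is unknown.

The closest earlier result is that of Yohai and Zamar (2004), who widen the sign interval for a median and prove it optimal among nonparametric intervals under gross error contamination. In regression, sign tests are used by Daniels (1954) and Coudin and Dufour (2009), and they underlie regression depth (Rousseeuw and Hubert, 1999). Regression depth is the case $s=1$ of our construction. We show that it is optimal if only symmetry is assumed, and that it can be improved without bound if unimodality is assumed too.

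Most other work concerns point estimation. Maronna and Yohai (1993) bound the bias under contamination, Gao (2020) obtains minimax rates, and Compton and Schramm (2026) study unknown heteroskedasticity. We know of no earlier regression confidence set that is honest under unknown heteroskedasticity and stays bounded when more than a quarter of the sample is replaced.

Several ingredients are borrowed. Maronna and Yohai (1993) divide residuals by differences of fits. Counting the points in a band is the idea behind least median of squares (Rousseeuw, 1984). That unimodality makes a single observation informative is known from Blachman and Machol (1987) and Edelman (1990). Total variation lower bounds are standard (Donoho and Liu, 1988), and Arias-Castro and Jiang (2021) compute the largest symmetric and monotone components of a density. What is new is formula (2), the tests that attain it, and the resulting optimality and breakdown theorems.

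Section 2 defines the set and section 3 gives its breakdown point. Section 4 contains the main result, and section 5 its asymptotic form in the linear model. Section 6 separates the roles of symmetry and unimodality. Section 7 concerns computation. Proofs are in the appendices.

## 2. Confidence Set

Let $y_i=g_0(x_i)+u_i$ for $i=1,\dots,n$, where $g_0$ belongs to a known class $\mathscr G$. In the *linear model*, $g(x)=x^\top\theta$ with $\theta\in\mathbb R^d$, and we identify $g$ with $\theta$.

**Assumption A.** *The pairs $(x_i,u_i)$ are independent. Given $x_i$, the error $u_i$ has a density that is even and nonincreasing on $(0,\infty)$.*

This is weaker than assumption A of JPW. The regressors may be nonrandom, each error may have its own law, and no moments are needed.

Write $Z$ for the sample. A *$k$–contamination* $Z^*$ differs from $Z$ in at most $k$ pairs $(x_i,y_i)$. It may depend on $Z$ and on further randomness in any way. Fix $0<\alpha<1$. A set $C(Z^*)\subset\mathscr G$ is *$m$–honest* if $\mathbb P\{g_0\in C(Z^*)\}\ge1-\alpha$ whenever $g_0\in\mathscr G$, assumption A holds, and $Z^*$ is an $m$–contamination.

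To test $g$ against a competitor $h$, take $0<s\le1$ and $\lambda=s/(1+s)$. With $\operatorname{sgn}0=0$, define
$$\psi_{ghs}(x,y)=\begin{cases}1,&|y-h(x)|\le s|h(x)-g(x)|,\\ \lambda\big[1+\operatorname{sgn}\{y-h(x)\}\operatorname{sgn}\{h(x)-g(x)\}\big],&\text{otherwise.}\end{cases} \tag{3}$$
In terms of $r=\{y-g(x)\}/\{h(x)-g(x)\}$, this equals $0$ for $r<1-s$, equals $1$ for $|r-1|\le s$, and equals $2\lambda$ for $r>1+s$.

As a randomized test based on one observation, $\psi$ has level $\lambda$ (lemma A1). It is also uniformly most powerful. Indeed, a test that has level $\lambda$ when $r$ is uniform on $[-1-w,1+w]$ has power at most $\min\{1,\lambda(1+w)/w\}$ when $r$ is uniform on $[1-w,1+w]$. The test (3) attains this for every $w$, and symmetric unimodal laws are mixtures of uniform ones.

**Assumption B.** *The sets $\{\psi_{ghs}>t\}$, for $g,h\in\mathscr G$, $0<s\le1$ and $0\le t<1$, form a class of Vapnik–Chervonenkis (VC) dimension at most $V$, with $V\ge1$.*

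We take the usual measurability conditions for suprema over this class as given. Each set is determined by the signs of $y-h\pm s(h-g)$ and $h-g$. So in the linear model we can and do take $V$ proportional to $d$. Assumption B also holds for every semialgebraic family, such as ReLU networks of a given architecture.

Let $K$ be the absolute constant in lemma B1, and put
$$\kappa_\delta=1+\sqrt{2V\log(2n+1)+2\log(2/\delta)},\qquad \nu_\delta=K\sqrt{n\{V+\log(1/\delta)\}}.$$
The critical values are
$$c(s)=\min\big\{(\sqrt{n\lambda}+\kappa_{\alpha/3})^2,\ n\lambda+\nu_{\alpha/3}\big\}. \tag{4}$$
In the linear model, at the single value $s_0=\alpha/(12n^{d+1})$, we include $d+1/2$ as a third term in the minimum. The confidence set is
$$\hat C_m(Z^*)=\Big\{g\in\mathscr G:\ \sum_{i=1}^n\psi_{ghs}(x_i^*,y_i^*)\le m+c(s)\ \text{ for all }h\in\mathscr G,\ 0<s\le1\Big\}. \tag{5}$$
In the linear model it is regression, scale and affine equivariant.

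**Theorem 1.** *Under assumptions A and B, with probability at least $1-\alpha$, $g_0\in\hat C_m(Z^*)$ for every $m$ and every $m$–contamination $Z^*$.*

The nested sets $\hat C_m$ can therefore be reported together, as a sensitivity analysis in $m$.

## 3. Breakdown Point

Consider the linear model. As in JPW, let $\hat\gamma=\max_{t\ne0}\#\{i:x_i^\top t=0\}$, computed from the clean sample. It equals $d-1$ in general position. We distinguish the number $m$ of outliers allowed for from the number $k$ present.

**Theorem 2.** *(i) For any sample $Z$ with $m+k\le n-\hat\gamma-2$, the union of $\hat C_m(Z^*)$ over all $k$–contaminations is bounded.*

*(ii) Let assumption A hold with nonrandom regressors, and let $m+k\ge n-\hat\gamma-1$. For any $m$–honest regression equivariant set, the same union is unbounded with probability at least $1-\alpha$.*

With $k=m$, the best breakdown point of an honest regression equivariant set is thus exactly $\lfloor(n-\hat\gamma)/2\rfloor/n$, and (5) attains it. The corresponding value for point estimators is $\lfloor(n-\hat\gamma+1)/2\rfloor/n$ (JPW, section 3). So a finite sample coverage guarantee under arbitrary heteroskedasticity costs at most one outlier.

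## 4. Accuracy

A bounded set can still be needlessly large, so we now ask which false values it contains. Define $\rho(g)$ by (2), with $L_g(s)$ averaged over $i$ if the observations have different laws. The lower bounds use the sampling assumption of JPW.

**Assumption C.** *The observations have a common law $P$.*

Write $\operatorname{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

**Theorem 3.** *Under assumptions A and C, $\rho(g)$ is the minimum of $\operatorname{TV}(P,P')$ over all laws $P'$ that satisfy assumption A with regression function $g$.*

Thus, if a fraction $\varepsilon$ of outliers is allowed for, the sharp identified set at $P$ is $\{g\in\mathscr G:\rho(g)\le\varepsilon\}$. The next theorem is the main result.

**Theorem 4.** *Let $m+k<n$ and $0<\beta<1$.*

*(i) Under assumptions A and B, with probability at least $1-\beta$, every $g$ that belongs to $\hat C_m(Z^*)$ for some $k$–contamination satisfies both*
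$$n\rho(g)\le m+k+\nu_{\alpha/3}+\nu_{\beta/2}, \tag{6}$$
$$\sqrt{n\{1-\rho(g)\}}\ge\sqrt{n-m-k}-\kappa_{\alpha/3}-\kappa_{\beta/2}. \tag{7}$$

*(ii) Under assumptions A and C, let $C$ be any $m$–honest set. Suppose that $g\in\mathscr G$ and $t>0$ satisfy*
$$\sqrt{n\{1-\rho(g)\}}\ge\sqrt{n-m-k}+t. \tag{8}$$
*Then $\mathbb P\{g\in C(Z^*)\}\ge1-\alpha-e^{-t^2}$ for some $k$–contamination $Z^*$.*

Condition (8) holds if $n\rho(g)\le m+k-2t\sqrt n$. So both parts place the boundary at
$$\rho(g)=(m+k)/n,$$
up to $O(\sqrt{V/n})$, and no constant factor is lost. Inequalities (7) and (8) sharpen the match near breakdown. They agree to first order in $1-\rho$ as soon as $n-m-k$ is large compared with $V\log n$.

The competitor $C$ in (ii) may be tailored to $P$. It need not be equivariant, and it need only be honest for identically distributed data. An honest interval $I$ for a functional $\phi(g_0)$ defines the honest set $\{g:\phi(g)\in I\}$. Hence projecting $\hat C_m$ is optimal in the same sense for every coefficient and every prediction simultaneously.

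The theorem also bounds the price of not knowing the distribution. A statistician who knows the joint law of $(x,u)$ still faces (ii) with $L_g(1/2)$ in place of $\rho(g)$, by lemmas C1 and C2. Taking $s=1/2$ in (2) gives
$$\rho(g)\ge\tfrac23L_g(1/2).$$
So, apart from sampling error, ignorance of the design and of all the error densities is never worse than having 50% more outliers.

There are two qualifications. Optimality refers to clean data ($k=0$) and to the worst contamination of each size. For a particular contamination another set may be smaller. Also, if $m=O(\sqrt{nV})$ then the remainder in (6) is not negligible, and we do not claim efficiency.

## 5. Asymptotics

We return to the linear model and take $k=m$. Let $\mathscr Y=\sup_{t\ne0}\mathbb P(x_i^\top t=0)$. For $0<\varepsilon<1/2$, let $z(\varepsilon)$ solve
$$\max_{0<s\le1}\frac{2\arctan(sz)}{\pi(1+s)}=2\varepsilon. \tag{9}$$

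**Theorem 5.** *Let assumptions A and C hold.*

*(i) If $P$ is fixed and $\limsup m/n<(1-\mathscr Y)/2$, then the supremum of $\|\theta-\theta_0\|$ over $\theta\in\hat C_m(Z^*)$ and all $m$–contaminations is $O_p(m/n+n^{-1/2})$.*

*(ii) Let $x_i\sim N(0,\Sigma)$, with $\Sigma$ nonsingular, and $u_i\sim N(0,\sigma^2)$ be independent. Measure distance by $\|\Sigma^{1/2}(\theta-\theta_0)\|/\sigma$. Let $d$ and $m$ vary with $n$ so that $m/\sqrt{nd}\to\infty$ and $(n-2m)/(d\log n)\to\infty$, and fix $0<\eta<1$. With probability tending to one, all the sets $\hat C_m(Z^*)$ lie within distance $(1+\eta)z(m/n)$ of $\theta_0$. Conversely, for any $m$–honest set and any $\theta$ within distance $(1-\eta)z(m/n)$, some $m$–contamination puts $\theta$ in the set with probability at least $1-\alpha-o(1)$.*

Part (i) gives the $\sqrt n$ rate for $m=O(\sqrt n)$, with no smoothness or tail conditions. Part (ii) gives the optimal radius with its exact constant. Table 2 shows some values.

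| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.25 | 0.30 | 0.40 |
|---|--:|--:|--:|--:|--:|--:|
| Law of $(x,u)$ known: lower bound $2\tan(\pi\varepsilon)$ | 0.32 | 0.65 | 1.45 | 2.00 | 2.75 | 6.16 |
| Assumption A: $z(\varepsilon)$ | 0.32 | 0.73 | 2.60 | 4.81 | 9.22 | 50.5 |
| Sign tests | 0.32 | 0.73 | 3.08 | ∞ | ∞ | ∞ |

Table 2. Limiting worst case radius at the normal model.

The maximum in (9) is at $s=1$ until $\varepsilon\approx0.151$. Up to that point sign tests are optimal and $z(\varepsilon)=\tan(2\pi\varepsilon)$. As $\varepsilon\uparrow1/2$,
$$z(\varepsilon)\sim\frac{8}{\pi(1-2\varepsilon)^2}.$$

This order of growth cannot be avoided even if honesty is required only for normal data with unknown $\Sigma$ and $\sigma$. To see this, standardize so that $\Sigma=I$, $\sigma=1$, $\theta_0=0$ and $\theta=(z,0,\dots,0)^\top$ with $z\ge1$. Let $P'$ have coefficient $\theta$, first regressor variance $1/z$ and error variance $z$. Both densities of $(x_1,y)$ exceed $e^{-3}/(2\pi)$ on $\{|x_1|\le z^{-1/2},|y|\le1\}$. Hence $1-\operatorname{TV}(P,P')\ge z^{-1/2}/32$, and lemma C2 applies.

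## 6. Shape Restrictions

The same method solves the problem when only half of assumption A is maintained. Suppose that coverage is required whenever the conditional error densities are

(a) even, or

(b) nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

For (a), use only $s=1$ in (5). For (b), add $\lambda[1-\operatorname{sgn}\{y-g(x)\}\operatorname{sgn}\{h(x)-g(x)\}]$ to the second line of (3), call the result $\tilde\psi$, and replace $\lambda$ by $2\lambda$ in (4). In both cases omit the third term at $s_0$, and let assumption B refer to the tests used.

**Theorem 6.** *Theorem 1 holds for these sets with the shape restriction of assumption A replaced by (a) or (b), respectively. If the true distribution satisfies assumption A, then theorems 3 and 4 hold, with $P'$ and honesty referring to the larger class, when $\rho$ is replaced by*
$$\rho_a(g)=\frac{L_g(1)}2,\qquad \rho_b(g)=\max_{0<s\le1}\frac{L_g(s)-sL_g(1)}{1+s}.$$

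Since $\rho_a\le1/2$, no set that is honest under symmetry alone withstands a limiting fraction of outliers above one quarter.

Unimodality alone has the opposite weakness. In the notation of appendix C, $\mathbb P(B\ge2)/3\le\rho_b\le\mathbb P(B>1)$. At the normal model $W/\sigma$ has a $\chi_3$ law, so $\rho_b$ is of order $z^3$ at a small distance $z$. The best radius is then of order $\varepsilon^{1/3}$ for small $\varepsilon$.

So each half of the JPW assumption has its own role. Symmetry gives a radius that is linear in $\varepsilon$, and unimodality gives the breakdown point of one half.

## 7. Computation

For given $g$ and $h$, the inequalities in (5) can be checked for all $s$ in $O(n\log n)$ operations. Sort the values $|r_i-1|$. Between consecutive ones the sum is linear in $\lambda$ and (4) is concave in $\lambda$. So only the endpoints, their one–sided limits and $s_0$ need to be checked.

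The search over $h$ is harder, since it includes the computation of regression depth. We claim no algorithm that is polynomial in $d$. However, restricting the search to any list of competitors, even one chosen from the data, only enlarges the set and so preserves theorem 1. The critical values (4) are conservative, and we have not optimized their constants.

## References Cited

Adrover, J., M. Salibian-Barrera, and R. Zamar (2004): "Globally robust inference for the location and simple linear regression models," *Journal of Statistical Planning and Inference*, 119, 353–375.

Anthony, M., and J. Shawe-Taylor (1993): "A result of Vapnik with applications," *Discrete Applied Mathematics*, 47, 207–217.

Arias-Castro, E., and H. Jiang (2021): "Extending the Patra–Sen approach to estimating the background component in a two-component mixture model," arXiv:2106.13925.

Blachman, N., and R. Machol (1987): "Confidence intervals based on one or more observations," *IEEE Transactions on Information Theory*, 33, 373–382.

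Compton, S., and T. Schramm (2026): "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

Coudin, E., and J.-M. Dufour (2009): "Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form," *Econometrics Journal*, 12, S19–S49.

Daniels, H. (1954): "A distribution-free test for regression parameters," *Annals of Mathematical Statistics*, 25, 499–513.

Devroye, L., and G. Lugosi (2001): *Combinatorial Methods in Density Estimation*. Springer.

Dharmadhikari, S., and K. Joag-Dev (1988): *Unimodality, Convexity, and Applications*. Academic Press.

Donoho, D., and R. Liu (1988): "The 'automatic' robustness of minimum distance functionals," *Annals of Statistics*, 16, 552–586.

Edelman, D. (1990): "A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1," *American Statistician*, 44, 285–287.

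Gao, C. (2020): "Robust regression via multivariate regression depth," *Bernoulli*, 26, 1139–1170.

Horowitz, J., and C. Manski (1995): "Identification and robustness with contaminated and corrupted data," *Econometrica*, 63, 281–302.

Huber, P. (1968): "Robust confidence limits," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 269–278.

Jun, S. J., J. Pinkse, and Y. Wan (2010): "$\sqrt n$–consistent robust integration–based estimation," working paper, Pennsylvania State University.

Luo, Y., and C. Gao (2024): "Adaptive robust confidence intervals," arXiv:2410.22647.

Maronna, R., and V. Yohai (1993): "Bias-robust estimates of regression based on projections," *Annals of Statistics*, 21, 965–990.

Rousseeuw, P. (1984): "Least median of squares regression," *Journal of the American Statistical Association*, 79, 871–880.

Rousseeuw, P., and M. Hubert (1999): "Regression depth," *Journal of the American Statistical Association*, 94, 388–402.

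Yohai, V., and R. Zamar (2004): "Robust nonparametric inference for the median," *Annals of Statistics*, 32, 1841–1857.

## Appendix A. Basics

We use two classical facts (Dharmadhikari and Joag-Dev, 1988, chapter 1). By Khintchine's theorem, a density that is unimodal about zero is a mixture of uniform densities on intervals $[0,w]$ and $[-w,0]$. If it is also even, it is a mixture of uniform densities on intervals $[-w,w]$. By Wintner's theorem, a convolution of even unimodal densities is even and unimodal.

**Lemma A1.** *(i) If $y-g(x)$ has an even unimodal conditional density, then $\mathbb E\psi_{ghs}\le\lambda$. Under (a) alone, $\mathbb E\psi_{gh1}=1/2$. Under (b) alone, $\mathbb E\tilde\psi_{ghs}\le2\lambda$.*

*(ii) If $u=y-g_0(x)$ has an even conditional density, then*
$$\mathbb E\psi_{gg_0s}=\lambda+\frac{L_g(s)}{1+s},\qquad \mathbb E\tilde\psi_{gg_0s}=2\lambda+\frac{L_g(s)-sL_g(1)}{1+s}.$$

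*Proof.* Condition on $x$. If the two regression functions agree at $x$, then $\psi=\lambda$ and $\tilde\psi=2\lambda$ almost surely, as required. Otherwise regard the tests as functions of $r$.

(i) The integral $\int_0^w\psi\,dr$ equals $0$ for $w\le1-s$, equals $w-1+s$ for $|w-1|\le s$, and equals $2\lambda w$ for $w\ge1+s$. It is therefore at most $2\lambda w$ for all $w>0$. For $r>0$ we have $\tilde\psi=\psi$. For $r<0$ we have $\psi=0$ and $\tilde\psi=2\lambda$. Khintchine's theorem now gives the first and third claims. The second holds because $\psi_{gh1}=I(r\ge0)$.

(ii) Here $r$ is symmetric about one. Let $\ell(s)$ be the conditional probability that $|r-1|<s$. Half of the remaining mass has $r>1+s$, so the conditional mean of $\psi$ is $\ell(s)+\lambda\{1-\ell(s)\}$. That of $\tilde\psi$ is larger by $2\lambda\,\mathbb P(r<0\mid x)=\lambda\{1-\ell(1)\}$. Integrate over $x$. □

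**Lemma A2.** *In the linear model under assumption A, with probability at least $1-\alpha/3$, no $v\in\mathbb R^d$ satisfies $|u_i-x_i^\top v|\le s_0|x_i^\top v|$ for more than $d$ indices $i$.*

*Proof.* We may assume that $n>d$. Condition on the regressors and fix $d+1$ indices. Choose coefficients $a_i$ on them, not all zero, with $\sum a_ix_i=0$. If the inequality holds at these indices, then $|x_i^\top v|\le2|u_i|$, and so
$$\Big|\sum a_iu_i\Big|\le2s_0\sum|a_iu_i|\le\eta\max|a_iu_i|,\qquad \eta=2s_0(d+1)<1.$$
Thus $|a_ju_j+b_j|\le\eta|a_ju_j|$ for some $j$ with $a_j\ne0$, where $b_j=\sum_{i\ne j}a_iu_i$.

Fix $j$ and condition on $b_j$. If $b_j=0$, this event is null. Otherwise it confines $-a_ju_j/b_j$ to $[1/(1+\eta),1/(1-\eta)]$. That interval has probability at most $\eta$ under every uniform law centered at zero, and hence under every mixture of them. A union bound gives total probability at most
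$$\binom n{d+1}(d+1)\eta\le4s_0n^{d+1}=\alpha/3.\qquad\square$$

## Appendix B. Deviations

The first part of the next lemma adapts Vapnik's relative deviation argument (see Anthony and Shawe-Taylor, 1993) to observations with different laws.

**Lemma B1.** *Let $Z_1,\dots,Z_n$ be independent. Let $\Phi$ be a class of $[0,1]$–valued functions whose sets $\{\varphi>t\}$, $0\le t<1$, have VC dimension at most $V$. Put $S(\varphi)=\sum_i\varphi(Z_i)$ and $\mu(\varphi)=\mathbb ES(\varphi)$. For an absolute constant $K$, each of the following holds with probability at least $1-\delta$, uniformly over $\Phi$:*

*(i) $\sqrt{S(\varphi)}\le\sqrt{\mu(\varphi)}+\kappa_\delta$;*

*(ii) the same inequality for $1-\varphi$;*

*(iii) $|S(\varphi)-\mu(\varphi)|\le\nu_\delta$.*

*Proof.* Since $\varphi=\int_0^1I(\varphi>t)\,dt$, it suffices to treat indicators. For (i) and (ii) this reduction uses Minkowski's inequality. Complements have the same VC dimension, so (ii) follows from (i).

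Suppose that a set violates (i). Let $S'$ be its count in an independent copy of the sample. The variance of $S'$ is at most $\mu$, so Chebyshev's inequality gives $\sqrt{S'}\le\sqrt\mu+1$ with probability at least $3/4$. In that case $\sqrt S-\sqrt{S'}>\kappa_\delta-1$, and hence
$$S-S'>(\kappa_\delta-1)\sqrt{S+S'}.$$
Now swap each $Z_i$ with its copy independently with probability one half. This changes neither the joint law nor $S+S'$. For a fixed set, Hoeffding's inequality bounds the probability of the last display over the swaps by $\exp\{-(\kappa_\delta-1)^2/2\}$. By Sauer's lemma the class has at most $(2n+1)^V$ traces on the $2n$ points. So (i) fails with probability at most
$$\tfrac43(2n+1)^V\exp\{-(\kappa_\delta-1)^2/2\}\le\delta.$$

For (iii), the expected supremum of the Rademacher sum over the class, at any $n$ fixed points, is at most an absolute constant times $\sqrt{nV}$ (Devroye and Lugosi, 2001, chapters 3 and 4). Apply symmetrization and the bounded differences inequality, both of which need only independence. □

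## Appendix C. Least Favorable Distributions

Let assumptions A and C hold. By Khintchine's theorem we may write $u=WU$, where $W>0$ and $U$ is uniform on $[-1,1]$ and independent of $(x,W)$. Fix $g$ and put $D=|g(x)-g_0(x)|$ and $B=D/W$. Then
$$L_g(s)=\mathbb E\min(1,sB).$$
This function is continuous and concave, and it vanishes at zero. Its supergradients at $s>0$ are the numbers $\mathbb E(aB)$, where
$$a=I(sB<1)+pI(sB=1),\qquad 0\le p\le1. \tag{10}$$
For each such $a$,
$$L_g(s)=\mathbb E(1-a)+s\,\mathbb E(aB). \tag{11}$$

**Lemma C1.** *There are laws $P'$ with regression function $g$ that, respectively,*

*(i) satisfy assumption A and have $\operatorname{TV}(P,P')\le\rho(g)$;*

*(ii) satisfy (b) and have $\operatorname{TV}(P,P')\le\rho_b(g)$;*

*(iii) have the same law of $(x,u)$ as $P$ and have $\operatorname{TV}(P,P')\le L_g(1/2)$;*

*(iv) satisfy (a) and have $\operatorname{TV}(P,P')\le\rho_a(g)$.*

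*Proof.* Under $P$, given $(x,W)$, the response has density $1/(2W)$ on $J=[g_0(x)-W,g_0(x)+W]$. For a weight $a\in[0,1]$ and an interval $J'$, both functions of $(x,W)$, define the measure
$$P'(A)=\mathbb E\Big[\frac a{2W}\int_{J'}I\{(x,y)\in A\}\,dy\Big].$$
If $P'$ has total mass one, then
$$\operatorname{TV}(P,P')\le\mathbb E(1-a)+\mathbb E\big\{a|J\setminus J'|/(2W)\big\}. \tag{12}$$

(i) If $\rho=0$ then $D=0$ almost surely, and we take $P'=P$. Otherwise let $s$ attain (2). It maximizes the concave function $s'\mapsto L_g(s')-\rho(1+s')$ on $[0,1]$, with value zero.

If $s<1$, then $\rho$ is a supergradient of $L_g$ at $s$. Choose $a$ in (10) with $\mathbb E(aB)=\rho$. By (11), $\mathbb E(1-a)=\rho$. If $s=1$, take $p=1$, which gives the left derivative. Then $\mathbb E(aB)\ge\rho$, and (11) gives $\mathbb E(1-a)=2\rho-\mathbb E(aB)$. In both cases
$$\mathbb E(1-a)+\mathbb E(aB)=2\rho,\qquad \tau:=\mathbb E(1-a)/\mathbb E(aB)\in[0,1].$$

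Let $J'$ have center $g(x)$ and half–width $W+\tau D$. The mass of $P'$ is $\mathbb E\{a(1+\tau B)\}=1$. Its conditional laws are mixtures of uniform laws centered at $g(x)$, so assumption A holds. Since $|J\setminus J'|\le(1-\tau)D$, the right side of (12) is at most
$$\mathbb E(1-a)+(1-\tau)\mathbb E(aB)/2=\rho.$$

(ii) Put $B'=\max(B-1,0)$, so that
$$L_g(s)-sL_g(1)=\mathbb E\min(1-s,sB').$$
Let $J'$ be the smallest interval that contains $J$ and $g(x)$. Its length is $W(2+B')$. Mixtures of uniform laws on such intervals satisfy (b).

If $\rho_b=0$ then $B'=0$ almost surely, and we take $a=1$. Otherwise the maximizing $s$ lies in $(0,1)$. As in (i), some $a$ of the form (10) then satisfies
$$\mathbb E(aB')-\mathbb E(1-a)=\rho_b,\qquad (1-s)\mathbb E(1-a)+s\,\mathbb E(aB')=(1+s)\rho_b.$$
Thus $\mathbb E(1-a)=\rho_b$ and $\mathbb E(aB')=2\rho_b$. The mass of $P'$ is $\mathbb E\{a(1+B'/2)\}=1$, and (12) gives the bound $\rho_b$.

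(iii) Take $a=1$ and translate $J$ so that its center is $g(x)$. Then (12) gives $\mathbb E\min(1,B/2)$.

(iv) Reflecting $y$ about $g(x)$ translates $J$ by $2D$. By (12), the reflected law is within $\mathbb E\min(1,B)=L_g(1)$ of $P$. Let $P'$ be the average of $P$ and its reflection. □

**Lemma C2.** *Let $m+k<n$, $t>0$ and $\sqrt{n\{1-\operatorname{TV}(P,P')\}}\ge\sqrt{n-m-k}+t$. Suppose that $C$ contains $g$ with probability at least $1-\alpha$ under every $m$–contamination of an i.i.d. sample from $P'$. Then it contains $g$ with probability at least $1-\alpha-e^{-t^2}$ under some $k$–contamination of an i.i.d. sample from $P$.*

*Proof.* Draw the pairs $(Z_i,Z_i')$ independently from a maximal coupling of $P$ and $P'$. The number $N$ of agreements is binomial with mean $\mu=n\{1-\operatorname{TV}(P,P')\}$. Let $b=n-m-k$ and $q=\sqrt{b/\mu}<1$. Using $\log(1/q)\le1/q-1$,
$$\mathbb P(N<b)\le q^{-b}\,\mathbb Eq^N\le\exp\{b(1/q-1)-\mu(1-q)\}=\exp\{-(\sqrt\mu-\sqrt b)^2\}\le e^{-t^2}.$$

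Form $Z^*$ by replacing $Z_i$ with $Z_i'$ at the first $k$ disagreements, or at all of them if there are fewer. This is a $k$–contamination of $Z$. The sample that equals $Z^*$ when $N\ge b$, and $Z'$ otherwise, is an $m$–contamination of $Z'$. Apply the coverage hypothesis to it. □

## Appendix D. Theorems

**Proof of theorem 1.** By lemma A1(i), $\mu(\psi_{g_0hs})\le n\lambda$. Apply parts (i) and (iii) of lemma B1, each with $\delta=\alpha/3$. In the linear model apply lemma A2 as well, which bounds the sum at $s_0$ by $d+2s_0n\le d+1/2$. So with probability at least $1-\alpha$ the clean sample satisfies $S(\psi_{g_0hs})\le c(s)$ for all $h$ and $s$. Since $0\le\psi\le1$, replacing $m$ observations adds at most $m$. □

**Proof of theorem 2.** (i) Suppose that $\theta_j\in\hat C_m(Z_j^*)$ and $\|\theta_j\|\to\infty$. Passing to a subsequence, we may assume that $\theta_j/\|\theta_j\|\to t$ and that all $Z_j^*$ retain the same set $G$ of $n-k$ clean observations. Let $H=\{i\in G:x_i^\top t=0\}$, and let $\ell\le d-1$ be the rank of its regressors.

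The clean regressors span $\mathbb R^d$ because $\hat\gamma<n$. So $d-1-\ell$ of them extend the span of the regressors in $H$ to a hyperplane. This shows that $|H|+d-1-\ell\le\hat\gamma$.

Choose a linear $h$ that fits $\ell$ observations of $H$ exactly. At these, $\psi_{\theta_jhs_0}=1$. At each $i\in G\setminus H$ we have $|h(x_i)-x_i^\top\theta_j|\to\infty$, so there too $\psi_{\theta_jhs_0}=1$ for large $j$. The sum in (5) is then at least
$$n-k-|H|+\ell\ \ge\ n-k-\hat\gamma+d-1\ \ge\ m+d+1\ >\ m+c(s_0),$$
a contradiction.

(ii) Let $t\ne0$ attain $\hat\gamma$. Split the indices with $x_i^\top t\ne0$ into sets $G_1,G_2,G_3$ of sizes at most $k$, $m$ and $1$. Let $\xi$ be uniform on $[-M,M]$ and independent of $Z$. Form the $k$–contamination $Z^*$ by adding $\xi x_i^\top t$ to $y_i$ for $i\in G_1$.

Form $Z'$ from $Z$ by subtracting $\xi x_i^\top t$ from $y_i$ for $i\in G_3$. This affects at most one observation, so by Wintner's theorem $Z'$ satisfies assumption A with coefficient $\theta_0$. Subtracting $\xi x_i^\top t$ from every response in $Z^*$ gives a sample that differs from $Z'$ only on $G_2$. Honesty and equivariance therefore give
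$$\mathbb P\{\theta_0+\xi t\in C(Z^*)\}\ge1-\alpha.$$
Letting $M\to\infty$ shows that the union leaves any fixed ball with probability at least $1-\alpha$. Now let the radius of the ball increase to infinity. □

**Proof of theorem 3.** For any such $P'$ and any $s$, lemma A1 gives
$$\operatorname{TV}(P,P')\ge\mathbb E_P\psi_{gg_0s}-\mathbb E_{P'}\psi_{gg_0s}\ge L_g(s)/(1+s).$$
Maximize over $s$. Lemma C1(i) shows that the bound is attained. □

**Proof of theorem 4.** (i) Work on the event where parts (ii) and (iii) of lemma B1 hold for the clean sample with $\delta=\beta/2$. Let $g\in\hat C_m(Z^*)$, let $s$ attain (2), and write $\psi=\psi_{gg_0s}$. Undoing the contamination gives $S(\psi)\le m+k+c(s)$. By lemma A1(ii), $\mu(\psi)=n(\lambda+\rho)$.

The second term in (4) gives
$$n(\lambda+\rho)-\nu_{\beta/2}\le m+k+n\lambda+\nu_{\alpha/3},$$
which is (6). Since $n=S(\psi)+S(1-\psi)$, the first term in (4) gives
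$$n-m-k\le\big(\sqrt{n\lambda}+\kappa_{\alpha/3}\big)^2+\big(\sqrt{n(1-\lambda-\rho)}+\kappa_{\beta/2}\big)^2.$$
Taking square roots and using the triangle inequality in $\mathbb R^2$ yields (7).

(ii) Apply lemma C2 to the law in lemma C1(i). □

**Proof of theorem 5.** (i) Suppose that $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to t$. For every $s>0$, Fatou's lemma gives $\liminf L_{\theta_0+v_j}(s)\ge\mathbb P(x^\top t\ne0)\ge1-\mathscr Y$. Letting $s\downarrow0$ shows that
$$\liminf_{\|v\|\to\infty}\rho(\theta_0+v)\ge1-\mathscr Y.$$
So for large $n$, inequality (6) confines $\theta-\theta_0$ to a fixed ball, of radius $M$ say. On that ball, concavity of $L$ gives
$$\rho(\theta_0+v)\ge\tfrac12\mathbb P(|u|<|x^\top v|)\ge\frac{\|v\|}{2M}\min_{\|t\|=1}\mathbb P(|u|<M|x^\top t|).$$
The minimum is positive, because the probability is continuous in $t$, $\mathscr Y<1$, and every neighborhood of zero has positive conditional probability. Apply (6) again.

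(ii) At distance $z$ we have $L(s)=(2/\pi)\arctan(sz)$. So $\rho$ is the left side of (9), which we denote by $R(z)$. It is continuous and increases strictly from $0$ to $1$. Moreover,
$$R(z)\sim z/\pi\quad(z\downarrow0),\qquad 1-R(z)=\min_{0<s\le1}\frac{s+(2/\pi)\arctan\{1/(sz)\}}{1+s}\sim\sqrt{\frac8{\pi z}}\quad(z\to\infty).$$
Hence there is a $c_\eta>0$ such that, for all $z>0$,
$$\big|R\{(1\pm\eta)z\}-R(z)\big|\ge c_\eta\min\{R(z),1-R(z)\}. \tag{13}$$

Put $\varepsilon=m/n$ and fix $\beta$. On the event of theorem 4(i), inequality (6) bounds $\rho-2\varepsilon$ by $O(\sqrt{d/n})=o(\varepsilon)$. Inequality (7) bounds it by $O(\sqrt{(1-2\varepsilon)d\log n/n})=o(1-2\varepsilon)$. The first claim follows from (13), since $\beta$ is arbitrary.

For the converse, (13) gives $\rho\le2\varepsilon-c_\eta\min(2\varepsilon,1-2\varepsilon)$. So (8) holds with $t$ a constant multiple of $\min(m/\sqrt n,\sqrt{n-2m})$, which diverges. □

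**Proof of theorem 6.** Apart from the omitted term at $s_0$, the proofs of theorems 1, 3 and 4 use only assumption B and three facts:

1. The tests take values in $[0,1]$ and have the level used in (4).
2. The largest excess of their mean over that level, at $h=g_0$, is $\rho(g)$.
3. Some admissible law with regression function $g$ is within $\rho(g)$ of $P$.

Lemma A1 gives the first two facts for $\rho_a$ and $\rho_b$. Parts (iv) and (ii) of lemma C1 give the third. □
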